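# Online Make-to-Order Joint Replenishment with Finite Capacity: From Setup Costs to Setup Times and Back

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online make-to-order joint replenishment problem, an order costs money but takes no time. We study the capacitated counterpart. An order occupies a single facility for a setup time, which is a monotone subadditive function of its item types, plus the production times of its demands. Orders may be interrupted and resumed, and the objective is total weighted flow time.

Our main result is a pair of black-box reductions between the two models. Any $c$-competitive uncapacitated algorithm for linear delay penalties yields an $O(c)$-speed $O(c)$-competitive capacitated algorithm. Conversely, suppose that disjoint copies of the setup function admit $s$-speed $c$-competitive algorithms at every capacity. Then some randomized uncapacitated algorithm pays at most $s$ times the ordering cost plus $c$ times the delay cost of any offline solution.

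We deduce an $O(1)$-speed $O(1)$-competitive algorithm for product families with major and minor setups. For arbitrary monotone subadditive setups on $N$ types, speed $O(\log N)$ suffices for a constant ratio, and speed $\Omega(\log N/\log\log N)$ can be necessary. The upper bound extends to flow time in the online traveling repairman problem on any $N$-point metric, with an additive term proportional to the diameter for each request. Our results concern competitiveness rather than running time.

## 1 Introduction

Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko [8] brought competitive analysis to the joint replenishment problem (JRP) and gave a 3-competitive algorithm for its make-to-order version. Their model, like the later literature on aggregation with delay, lets any number of orders be executed instantly. In the industries that motivate it, however, a setup also consumes *time*, during which every other customer waits [18]. The price of a setup is then set by the congestion that the policy itself has created.

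These two versions of the batching tradeoff have been studied separately. For setup costs there are competitive algorithms for trees, networks and metric spaces. For setup times, the worst-case guarantees on total flow time that we know of concern broadcast scheduling and its close relatives. We show that, once the online facility is allowed extra speed, each version can be reduced to the other.

**The two models.** There are $N$ item types and a function $C$ on sets of types. Throughout, $C$ is monotone and subadditive, and $C(\emptyset)=0$. The JRP is the case $C(S)=K_0+\sum_{i\in S}K_i$ for nonempty $S$. Demands arrive online in discrete periods, each with a type and a weight.

In the *uncapacitated model*, ordering a set $S$ of types costs $C(S)$, and a demand pays its weight for each period that it waits. An *$(\alpha,\beta)$-algorithm*, where $\alpha,\beta\ge1$, has expected total cost at most $\alpha\,\mathrm{ord}(\pi)+\beta\,\mathrm{del}(\pi)$ for every offline solution $\pi$. Here $\mathrm{ord}$ and $\mathrm{del}$ denote ordering cost and delay cost. Thus a $c$-competitive algorithm is a $(c,c)$-algorithm.

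In the *capacitated model*, $C(S)$ is an amount of work, and each demand also has a production time. A facility performs $U$ units of work per period and may interrupt and resume orders. The objective is total weighted flow time. Following [16], an algorithm is *$s$-speed $c$-competitive* if, with capacity $sU$, it is within a factor $c$ of the offline optimum with capacity $U$. Randomized algorithms face an oblivious adversary.

### 1.1 Our results and techniques

Let $C^{\oplus m}$ denote the sum of $m$ copies of $C$ on disjoint sets of types. We prove the following, with absolute constants.

* **From costs to times (Theorem 3.1).** If $C$ has an $(\alpha,\beta)$-algorithm, then it has an $O(\alpha)$-speed $O(\beta)$-competitive algorithm, for every capacity and arbitrary production times. The reduction preserves determinism.
* **From times to costs (Theorem 5.1).** If $C^{\oplus m}$ has an $s$-speed $c$-competitive algorithm for every $m$ and every capacity, then $C$ has a randomized $(s,c)$-algorithm.

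An $(\alpha,\beta)$-algorithm for $C$ gives one for $C^{\oplus m}$, by treating the copies separately. So for randomized algorithms the two statements are converses, up to constants in both parameters. *The speed needed for disjoint copies is the factor lost on ordering cost, and their competitive ratio is the factor lost on delay cost.*

The first reduction gives the following deterministic algorithms.

| Setup times | Speed | Ratio | Uncapacitated algorithm |
|---|---|---|---|
| JRP, or any number of families with major and minor setups | $O(1)$ | $O(1)$ | [8] |
| Tree of nested setups, of depth $d$ | $O(d)$ | $O(d)$ | [1] |
| Arbitrary $C$ on $N$ types | $O(\log N)$ | $O(1)$ | Theorem 4.1 |

For families, speed below $6/5$ gives no bounded ratio (Corollary 5.1). For arbitrary $C$, speed $s$ can force a ratio of $N^{\Omega(1/s)}/O(s^2)$ (Theorem 5.2). The speed in the last row is therefore optimal up to a factor $O(\log\log N)$.

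Theorem 4.2 treats uninterruptible, sequence-dependent changeovers that obey the triangle inequality. This includes the online traveling repairman problem with the flow time objective. The guarantee has an additive term proportional to the longest changeover for each job, and some such term is unavoidable.

The algorithm uses the total pending weight as the price of capacity. It keeps separate simulations of the uncapacitated algorithm for each scale of this price, and works on the orders of the simulation that matches the current price. The analysis bounds the flow time by a multiple of the optimum plus half of the flow time itself. For randomized algorithms there is a further difficulty: the price depends on past random choices, while the simulated algorithm only tolerates an oblivious adversary. We handle this by pausing each simulation according to a rule that depends on the input alone.

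**Earlier work.** Broadcast scheduling is essentially the case of additive $C$ with no production times. It admits a constant ratio with constant speed [10], and even with speed $1+\varepsilon$ [14, 5]. Broadcasts that serve a bounded number of requests are treated in [15]. Other work on setups and travel times concerns maximum flow time [9, 12], makespan [17] or total completion time [7]. Azar et al. [3] explicitly contrast service with delay with speed-limited routing, where no competitive algorithm exists in general. Replenishment has been combined with machine scheduling in [13], and Lu, Ren and Liu [19] transfer aggregation algorithms to a batch processor. In both papers the shared resource is still paid for in money. We know of no earlier general reduction between setup costs and setup times, or of earlier total flow time guarantees for the setup structures in the table.

Several ingredients have precedents. Pricing time by pending weight is familiar from dual fitting [2], and favoring recent arrivals comes from [11]. Lemma 2.2 adapts the time compression behind the single-phase lower bounds for the JRP [8, 6]. Theorem 4.1 uses doubling budgets in the spirit of Azar and Touitou [4], whose framework gives logarithmic ratios; we need the loss on delay to be constant. The hidden labels of Theorem 5.2 are inspired by Touitou's lower bound for set cover with deadlines [20].

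## 2 Preliminaries

Demand $j$ has a type, an arrival period $r_j\ge1$ and a weight $w_j>0$. In the capacitated model it also has a production time $p_j\ge0$. These data are revealed on arrival, and instances are finite. For a set $S$ of demands, $C(S)$ is the value of $C$ on their types, and $w(S)$ and $p(S)$ denote sums.

**The uncapacitated model.** In each period the algorithm sees the arrivals and serves a set $S$ of pending demands at cost $C(S)$. Every demand still pending then pays its weight. All demands must eventually be served. By subadditivity, merging orders never increases cost. A continuous-time algorithm can be used here by advancing each order to the start of its period.

**The capacitated model.** An order is a set $S$ of demands that have arrived. It is fixed when it is opened, and it requires $C(S)+p(S)$ units of work. The work of a period can be divided freely among open orders. Orders may overlap and may be abandoned. Demand $j$ is served in the first period $c_j$ in which an order containing it is completed. Its flow time is $c_j-r_j+1$. With
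$$W(t)=w(\{j: r_j\le t\le c_j\}),$$
the objective equals $\sum_t W(t)$. Rescaling $C$ does not affect the existence of an $(\alpha,\beta)$-algorithm, so we take $U=1$ unless stated otherwise.

We use only two properties of the offline schedule. Given periods $c_j^*\ge r_j$ and an interval $I$ of periods, let $J_u(I)$ be the set of demands that arrive in $I$ and have $c_j^*=u$. Call $c^*$ *admissible* if, for every $I$,
$$\sum_{u\in I}C(J_u(I))\le |I|,\qquad \sum_{u\in I}p(J_u(I))\le |I|.\tag{2.1}$$
Every unit-capacity schedule is admissible, because the orders that serve these demands are executed entirely within $I$. We define $W^*(t)$ from $c^*$ as above and put $F^*=\sum_tW^*(t)$. Note that $F^*\ge\sum_jw_j$.

**Stopping a simulation early.** Our simulations will be cut off without notice, so we need a guarantee at every horizon. A *rule* is an online procedure for the uncapacitated model that need not serve every demand. A *test* consists of a horizon $T$, an instance with arrivals in $[1,T]$, and an offline solution $\pi$ for these periods that may leave demands unserved. The *excess* of a rule on the test is its expected cost minus $\alpha\,\mathrm{ord}(\pi)+\beta\,\mathrm{del}(\pi)$, with all costs counted in $[1,T]$ only.

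LEMMA 2.1. *Let $\mathcal T$ be a set of tests. Suppose that for every finite $\mathcal F\subseteq\mathcal T$ and every $\varepsilon>0$, some rule has excess at most $\varepsilon$ on all of $\mathcal F$. Then some rule has excess at most $0$ on all of $\mathcal T$. The same holds for deterministic rules.*

*Proof.* Describe a rule by the probability that it serves $S_1,\dots,S_t$ in the first $t$ periods, for each input prefix and each such sequence. These numbers describe a rule exactly when the empty sequence has probability 1 and summing over $S_t$ gives the probability of $S_1,\dots,S_{t-1}$. Each constraint involves finitely many coordinates, so the rules form a compact subset of a product of unit intervals. The deterministic rules are the closed subset with coordinates in $\{0,1\}$. Excess is continuous, and the finite intersection property gives the claim. ∎

Call a rule *horizon-free* if its excess is at most $0$ on every test.

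LEMMA 2.2. *If $C$ has an $(\alpha,\beta)$-algorithm $A$, then it has a horizon-free one, which is deterministic if $A$ is.*

*Proof.* Otherwise, by Lemma 2.1, there are a finite $\mathcal F$ and an $\varepsilon>0$ such that every rule (of the same kind as $A$) has excess above $\varepsilon$ on some test in $\mathcal F$. Let $T$ and $\bar w$ bound the horizons and total weights in $\mathcal F$. Fix integers $M,\Gamma\ge2$.

We build an instance in $M$ consecutive rounds. Round $m$ plays one test, with each period stretched to a block of $\Gamma^{M-m}$ periods and each weight divided by $\Gamma^{M-m}$. Arrivals occur at the starts of blocks.

Once the earlier rounds are fixed, $A$ induces a rule: in period $t$, serve the demands of round $m$ that $A$ serves during block $t$. This rule pays no more than $A$ pays during the round. For round $m$, choose a test on which the rule has excess above $\varepsilon$. The choice does not depend on the realized coins of $A$.

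Offline, follow the solutions of the chosen tests, and serve all leftovers at the end at cost at most $C([N])$. The leftovers of round $m$ wait at most $2T\Gamma^{M-m-1}$ further periods, which costs at most $2T\bar w/\Gamma$. The guarantee of $A$ now gives
$$M\varepsilon<\alpha\, C([N])+2\beta MT\bar w/\Gamma .$$
This is false for large $M$ and $\Gamma$. ∎

## 3 The Online Algorithm

We begin with the idea, ignoring production times and randomization. Suppose that the pending weight is about $\theta$ and the speed is $s$. A unit of work then delays this weight by $1/s$ periods, so its natural price is $\theta/s$. Start a simulation of the uncapacitated algorithm at this price when the pending weight rises to $\theta$. Give it only the demands that arrive from then on, since the older ones weigh less than $\theta$.

Consider a period in which we follow this simulation. If its orders keep the facility busy, it has paid $\theta$ for that period's work. If they do not, then we have caught up with it, and it pays about as much delay as we do. In both cases our cost is covered by its cost.

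The simulation pays $\alpha$ times the offline work, at price $\theta/s$, plus $\beta$ times the offline delay. The offline facility does only one unit of work per period. Summed over the geometric scales of $\theta$, the work term is therefore $O(\alpha/s)$ times *our own* flow time. For $s$ a large multiple of $\alpha$, it can be absorbed.

Two additions make this work in general. We withhold demands whose production time is too large for their weight. We also pause the simulation in periods that no offline solution can handle cheaply.

### 3.1 Algorithm Description

Let $A$ be a horizon-free $(\alpha,\beta)$-algorithm. For each integer $k$, set
$$s=384\alpha,\qquad \lambda=s\beta/\alpha=384\beta,\qquad \theta_k=2^k,\qquad \tau_k=\theta_k/\lambda .$$

**Skipped periods.** For each $k$ we define a set $X_k$ of periods by induction on time. For an interval $I$, consider uncapacitated solutions that act during $I$ on the demands arriving in $I$, and that may leave some unserved. Let $\Phi_k(I)$ be the minimum, over these solutions, of
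$$\text{ordering cost}+\frac1{\tau_k}\sum_{u\in I\setminus X_k}(\text{weight pending at the end of }u).$$
Put $t$ in $X_k$ exactly when leaving it out would give $\Phi_k(I)>4|I|$ for some interval $I$ ending at $t$. If $t\in X_k$, then $\Phi_k([a,t])\le\Phi_k([a,t-1])$, where $\Phi_k(\emptyset)=0$. By induction,
$$\Phi_k(I)\le4|I|\quad\text{for every interval }I.\tag{3.1}$$
The set $X_k$ is determined online and depends only on the input.

**Runs.** A *run* $(k,a,L)$ is a simulation of $A$, with its own random bits, on the interval $[a,a+L-1]$. A demand arriving in this interval is *dense* for the run if $w_jL\ge\tau_kp_j$, and *sparse* otherwise. The run receives only the dense demands, with weights $w_js/\theta_k$. The periods of $X_k$ are deleted from its time line, and arrivals in a deleted period are presented in the next remaining period. The run keeps the orders issued by $A$ in a first-in-first-out queue.

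**Levels and phases.** A period $t$ with $W(t)>0$ has *level* $k$ if $4\theta_k\le W(t)<8\theta_k$. A *$k$-phase* is a maximal interval of periods with $W(t)\ge\theta_k$. The value $W(t)$ is known before the work of period $t$ is done.

> **Capacitated algorithm.** In each period $t$ with $W(t)>0$:
>
> 1. Let $k$ be the level of $t$, and let $a$ be the first period of the current $k$-phase. Let $L$ be the least power of two with $L\ge t-a+1$.
> 2. Put the run $(k,a,L)$ *in charge*, creating it if it does not exist.
> 3. Advance its simulation through period $t$. Open the new orders that it issues and append them to its queue.
> 4. Work on this queue until $s$ units of work are spent or the queue is empty.

### 3.2 Analysis

Fix an instance and an admissible $c^*$. Let $Z_k=\{t:W^*(t)>\tau_k\}$ be the set of periods in which the offline solution is congested at scale $k$. We first show that skipping is no more frequent than congestion, up to a factor of two.

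LEMMA 3.1. $|X_k\cup Z_k|\le2|Z_k|$.

*Proof.* We claim that each $t\in X_k\cup Z_k$ is the last period of an interval $I$ with $|I\cap Z_k|\ge|I|/2$. For $t\in Z_k$ take $I=\{t\}$. Otherwise let $I$ be an interval that caused $t$ to be skipped. We bound $\Phi_k(I)$, with period $t$ counted, by combining two kinds of orders.

First, order $J_u(I)$ in each period $u\in I$. By (2.1) this costs at most $|I|$. Second, in each maximal interval $R\subseteq I\cap Z_k$, also follow a solution attaining $\Phi_k(R)$. Since $R$ ends before $t$, (3.1) gives $\Phi_k(R)\le4|R|$.

At the end of a period $u\in I\setminus Z_k$, the pending weight is at most $W^*(u)\le\tau_k$. Now let $u\in R$. The delay of the demands that arrived in $R$ is covered by $\Phi_k(R)$. Any other pending demand arrived in $I$ before $R$. It is then counted by $W^*$ in the period just before $R$, which is not in $Z_k$. These demands therefore weigh at most $\tau_k$. Altogether,
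$$4|I|<|I|+|I|+4|I\cap Z_k|,$$
which proves the claim.

Given any finite subset of $X_k\cup Z_k$, take the interval of its last period, then the interval of its last uncovered period, and so on. These intervals are disjoint and cover the subset. Their total length is at most $2|Z_k|$. ∎

LEMMA 3.2. *Let $t\in[a,a+L-1]\setminus Z_k$. Among the demands arriving in $[a,t]$, those that are sparse for $(k,a,L)$ have total weight at most $2\tau_k$. Those that are dense have total production time at most $2L$.*

*Proof.* The demands with $c_j^*\le t$ have total production time at most $L$, by (2.1). The others have total weight at most $W^*(t)\le\tau_k$. So the sparse demands of the first group weigh at most $(\tau_k/L)L$, and the dense demands of the second group have production time at most $(L/\tau_k)\tau_k$. ∎

Consider a period $t\notin X_k\cup Z_k$ of level $k$. Call it

* *full* if all $s$ units of work are spent;
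* *costly* if the run in charge pays a simulated delay of at least $s$ in period $t$;
* *productive* if the algorithm serves weight at least $\theta_k$ in period $t$.

LEMMA 3.3. *Every such period is full, costly or productive.*

*Proof.* Suppose that $t$ is not full, so that the queue is empty at its end. The demands counted in $W(t)\ge4\theta_k$ fall into four groups.

1. Those that arrived before $a$. They weigh at most $W(a-1)<\theta_k$, where $W(0)=0$.
2. Sparse demands arriving in $[a,t]$. They weigh at most $2\tau_k\le\theta_k$, by Lemma 3.2.
3. Dense demands that the simulation has not ordered by the end of $t$.
4. Dense demands that it has ordered. These are served in period $t$, since the queue is empty.

Hence the third or the fourth group weighs at least $\theta_k$. In the first case the simulated delay is at least $\theta_k\cdot s/\theta_k=s$. In the second case $t$ is productive. ∎

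LEMMA 3.4. *Given that the run $(k,a,L)$ is created, the expected number of full or costly periods in which it is in charge is at most $6\alpha L/s$.*

*Proof.* Let $I=[a,a+L-1]$, and imagine the simulation continued to the end of $I$. Its input is determined by $(k,a,L)$ and the instance. The decision to create the run is made before its random bits are used. So the guarantee of $A$ holds conditionally on creation.

Take a solution attaining $\Phi_k(I)$ and restrict it to the dense demands. Postpone each order in a deleted period to the next remaining period of $I$, dropping it if there is none. This gives a test for the run. Since $\beta s/\theta_k=\alpha/\tau_k$, the expected simulated cost is at most $\alpha\Phi_k(I)\le4\alpha L$.

Each costly period contributes at least $s$ to the simulated delay. Each full period spends $s$ units of work on the run's orders. Apply Lemma 3.2 at the last full period. It shows that this work totals at most the simulated ordering cost plus $2L$. The expected number of full or costly periods is thus at most $(4\alpha L+2L)/s\le6\alpha L/s$. ∎

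THEOREM 3.1. *If $C$ has an $(\alpha,\beta)$-algorithm, then there is an online algorithm of speed $384\alpha$ whose expected weighted flow time is $O(\beta)F^*$ for every admissible $c^*$. In particular, it is $384\alpha$-speed $O(\beta)$-competitive. It is deterministic if the given algorithm is.*

*Proof.* Take $A$ from Lemma 2.2. Fix $T$ and count only the periods up to $T$. Let $m_k$ be the number of periods of level $k$, and let $n_k$ be the number with $W(t)\ge\theta_k$. Let $g_k$ be the weight served in periods of level $k$.

The runs created in the first $n$ periods of a $k$-phase have distinct lengths, which are powers of two below $2n$. These lengths sum to less than $4n$. Lemmas 3.1, 3.3 and 3.4 therefore give
$$\mathbb E\,m_k\le2|Z_k|+\frac{24\alpha}{s}\,\mathbb E\,n_k+\frac{\mathbb E\,g_k}{\theta_k}.\tag{3.2}$$

Put $Y=\sum_k\theta_km_k$. It is bounded by $T\sum_jw_j$, and $\sum_{t\le T}W(t)\le8Y$. A period of level $k$ is counted in $n_i$ exactly when $i\le k+2$. Summing geometric series gives
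$$\sum_k\theta_kn_k=8Y,\qquad \sum_k\theta_k|Z_k|=\sum_t\ \sum_{k:\,\theta_k<\lambda W^*(t)}\theta_k\le2\lambda F^*.$$
Also $\sum_kg_k\le\sum_jw_j\le F^*$. Multiply (3.2) by $\theta_k$ and sum over $k$:
$$\mathbb E\,Y\le4\lambda F^*+\frac{192\alpha}{s}\,\mathbb E\,Y+F^*=(4\lambda+1)F^*+\tfrac12\,\mathbb E\,Y .$$
Hence $\mathbb E\sum_{t\le T}W(t)\le(64\lambda+16)F^*$. Letting $T\to\infty$ completes the proof. ∎

## 4 Applications

We use two published results.

* The uncapacitated JRP has a deterministic 3-competitive algorithm [8].
* Let the types be the nodes of a weighted rooted tree of depth $d$, and let $C(S)$ be the weight of the smallest rooted subtree containing $S$. This is multi-level aggregation, and it has a deterministic $2d$-competitive algorithm [1, Theorem 2].

Now let the types be partitioned into families. Suppose that an order needs a major setup for each family that it touches and a minor setup for each type. Then $C$ is a sum of JRP functions on disjoint sets of types, so it has a $(3,3)$-algorithm. Theorem 3.1 gives the following.

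COROLLARY 4.1. *Families with major and minor setups have a deterministic $O(1)$-speed $O(1)$-competitive algorithm. Trees of depth $d$ have a deterministic $O(d)$-speed $O(d)$-competitive algorithm.*

### 4.1 Arbitrary Setup Functions

For a constant ratio we need $\beta=O(1)$, so the whole logarithmic loss must fall on the ordering cost.

THEOREM 4.1. *Every $C$ on $N\ge2$ types has a deterministic $(24B,16)$-algorithm, where $B=\lceil2\log_2N\rceil$. Hence it has a deterministic $O(\log N)$-speed $O(1)$-competitive algorithm.*

*Proof.* Types with $C(\{i\})=0$ are served on arrival at no cost. Put each other type in class $g$ if $N^g\le C(\{i\})<N^{g+1}$.

Splitting a set $S$ by classes at most triples its cost. Indeed, if $g$ is its highest class, then classes $g$ and $g-1$ contribute at most $C(S)$ each. The rest contribute less than $N\cdot N^{g-1}\le C(S)$. It therefore suffices to give an $(8B,16)$-algorithm for one class. After scaling, every nonempty set has cost in $[1,2^B)$.

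*The algorithm.* Keep bins $0,\dots,B-1$, with counters $x_h$ that are initially zero. To *insert* a set $Q$ of demands at height $h$, serve a heaviest subset of $Q$ of cost less than $2^h$ and put the rest in bin $h$. An insertion at height $B$ serves all of $Q$. In each period, do the following.

1. Insert the arrivals at height 0.
2. While some $h$ has $x_h+w(\text{bin }h)\ge2^h$, perform an *overflow at $h$*. That is, empty bins $0,\dots,h$, reset their counters to zero, and insert the union of their contents at height $h+1$.
3. Add the weight of each bin to its counter.

Always $x_h<2^h$, and the heights of the overflows in one period strictly increase. Call the last overflow of a period its *main* overflow. An overflow at $h$ spends less than $2^{h+1}$ on its order and erases less than $2^{h+1}$ of recorded delay. So the total cost up to a horizon $T$ is at most $8\sum2^h$, summed over the main overflows, plus the final counters.

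*Charging.* Fix an offline solution $\pi$ and a main overflow at $h$ in period $t$. Let $u$ be the last earlier period in which $x_h$ was reset, or 0 if there is none. Bins $0,\dots,h$ were empty at the end of $u$. Hence every set $Q$ inserted at height $h$ since then consists of demands that arrived in $(u,t]$.

If $\pi$ spends at least $2^h$ on orders in $(u,t]$, charge $2^h$ to these orders.

Otherwise, for each such $Q$, the members that $\pi$ serves by period $t$ form a set of cost less than $2^h$. So the weight that we left in the bin is at most the weight of $Q$ that $\pi$ leaves pending through period $t$. Thus $2^h\le x_h+w(\text{bin }h)$ is at most the delay that $\pi$ pays on these sets, from their insertion through period $t$. Charge $2^h$ to this delay.

The same two cases pay for each final counter $x_h$, using the interval from its last reset to $T$.

For fixed $h$ the intervals are disjoint, so each order of $\pi$ is charged at most $B$ times. Next fix a demand and a period. The inserted sets containing the demand succeed one another, each being formed when the bin of the previous one is emptied. The demand's delay in this period is charged through at most two of them. One is in the bin of the period's main overflow, and the other is the one whose bin has not been emptied by the end of the period. The total cost is therefore at most $8\,(B\,\mathrm{ord}(\pi)+2\,\mathrm{del}(\pi))$. ∎

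### 4.2 Changeovers and the Traveling Repairman

Consider a machine in continuous time that moves among $N\ge2$ locations. The changeover times $d(x,y)$ obey the triangle inequality, may be asymmetric, and have maximum $\Delta>0$. A job has a release time, a location, a weight and a processing time, possibly zero. It can be processed only at its location. Processing may be interrupted and resumed, but changeovers may not. Extra speed accelerates both.

Fix a location $o$. Let $C(S)$ be the length of a shortest closed tour through $S\cup\{o\}$. This function is monotone and subadditive.

THEOREM 4.2. *If this $C$ has an $(\alpha,\beta)$-algorithm, then there is an online algorithm of speed $O(\alpha)$ with expected weighted flow time*
$$O(\beta)\Big(\mathrm{OPT}+\Delta\sum_jw_j\Big).$$
*In particular, a deterministic algorithm achieves $O(\mathrm{OPT}+\Delta\sum_jw_j)$ with speed $O(\log N)$. Speed $O(1)$ suffices if $d(x,y)$ depends only on $y$ for $x\ne y$.*

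*Proof.* Cut time into periods of length $\Delta$ and take capacity $U=3\Delta$. Let $r_j$ be the period in which job $j$ is released, and let $c_j^*$ be the period in which the optimum completes it.

The jobs that the optimum completes in one period lie on a path of length at most $\Delta$, and hence on a tour through $o$ of length at most $3\Delta$. The jobs both released and completed within an interval $I$ need at most $\Delta|I|$ processing. So $c^*$ is admissible after division by $U$. Moreover, $F^*\le\mathrm{OPT}/\Delta+2\sum_jw_j$.

Simulate the algorithm of Theorem 3.1, viewing an order as a tour with processing stops. The work of period $t$ comes from a single queue. It is thus one contiguous stretch, of length at most $sU$, of a concatenation of tours. During period $t+1$, move directly to the first stop of this stretch and perform its stops in order. This needs at most $\Delta+sU$ work, so speed $3s+1$ suffices. The real flow time of job $j$ is at most $\Delta(c_j-r_j+2)\le2\Delta(c_j-r_j+1)$, which gives the bound.

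For general $d$, apply Theorem 4.1. If $d(x,y)$ depends only on $y$, then $C$ is a JRP function together with the free type $o$, and [8] applies. ∎

The additive term cannot be removed at any finite speed. Take two locations at distance $\Delta$ in both directions. At time $\Delta$, release a job of length zero at a random one of them. The optimum has flow time zero, while an online machine of speed $s$ has expected flow time at least $\Delta/(2s)$.

## 5 Lower Bounds

We first show that losses in the uncapacitated model carry over to the capacitated one. When many independent instances share a facility, their total load concentrates. A capacity constraint then acts as a bound on the average ordering cost.

THEOREM 5.1. *Let $s,c\ge1$. Suppose that for every $m$ and every capacity, $C^{\oplus m}$ has an $s$-speed $c$-competitive algorithm, possibly randomized, for instances with zero production times. Then $C$ has a randomized $(s,c)$-algorithm.*

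*Proof.* Define excess with $(\alpha,\beta)=(s,c)$, and consider the tests whose solutions serve all demands. A rule with excess at most 0 on all of them is an $(s,c)$-algorithm, as we see by letting the horizon grow.

By Lemma 2.1 and the minimax theorem, it suffices to take a distribution $\mu$ on finitely many such tests and find a rule with arbitrarily small expected excess. Extending horizons only increases excess, so assume that they all equal $T$. Let $\bar w$ bound the total weights. Put $\kappa=\mathbb E_\mu\mathrm{ord}(\pi)$ and $\delta=\mathbb E_\mu\mathrm{del}(\pi)$. If $\kappa=0$, serving on arrival is free, so assume $\kappa>0$.

Fix $\varepsilon>0$ and integers $Q,G,n$. Use $nG$ copies of $C$ and capacity $U=(1+\varepsilon)n\kappa$. For each $g=1,\dots,G$, start $n$ copies in period $g$, each playing an independent sample from $\mu$. Period $t$ of such a copy becomes the block $[g+(t-1)Q,\,g+tQ)$. Its demands arrive at the start of the block, with their weights divided by $Q$.

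*The offline cost.* Execute each order of each sampled solution in the first period of its block. The load of a period is a sum of at most $nT$ independent bounded variables, and its mean is at most $n\kappa$. By Chebyshev's inequality, with probability $1-o(1)$ as $n\to\infty$, no period is overloaded. In that case a copy contributes at most $\mathrm{del}(\pi)+\bar w/Q$ to the flow time.

In any case, all the orders can be completed in a number of periods independent of $n$, at total cost $O(n)$. Hence
$$\mathbb E\,\mathrm{OPT}\le nG\,\big(\delta+\bar w/Q+o(1)\big).$$

*The rule.* Place the real input in a uniformly random copy, sample the other copies, and simulate the capacitated algorithm. In period $t$, serve the real demands that it serves during block $t$ of this copy. This is an online rule, since no real demand arrives in the middle of a block.

The delay cost of the rule is at most the weighted flow time of its copy. Its expectation is therefore at most $c(\delta+\bar w/Q+o(1))$.

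The size of an order is the sum of the sizes of its restrictions to the copies. The orders completed by period $G+TQ$ have total size at most $sU(G+TQ)$. So the expected ordering cost of the rule is at most
$$\frac{sU(G+TQ)}{nG}=s(1+\varepsilon)\kappa\Big(1+\frac{TQ}G\Big).$$
Choose $\varepsilon$ small, and then $Q$, $G$ and $n$ large, in that order. The expected excess becomes arbitrarily small. ∎

The next corollary separates families from broadcast scheduling, where speed $1+\varepsilon$ is enough.

COROLLARY 5.1. *For families with major and minor setups, no randomized algorithm of speed below $6/5$ has a bounded competitive ratio.*

*Proof.* Take the JRP with $K_0=1$, $K_1=0$ and $K_2=1$. In period 1, a type-1 demand of weight 3 and a type-2 demand of weight $\varepsilon$ arrive. With probability $1/2$, another type-2 demand arrives in period 2.

An algorithm that serves both demands in period 1 pays at least 2 in the first scenario and 4 in the second. Any other choice costs at least 3 in both. Offline solutions have ordering costs 2 and 3, and delay costs 0 and $\varepsilon$. Every $(\alpha,\beta)$-algorithm thus satisfies $3\le5\alpha/2+\beta\varepsilon/2$ for all $\varepsilon>0$, so $\alpha\ge6/5$. Apply Theorem 5.1. ∎

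Tree functions are closed under disjoint sums, by adding a root of weight zero. Theorems 3.1 and 5.1 therefore also give a scheduling form of the main open question on multi-level aggregation.

COROLLARY 5.2. *The following are equivalent for randomized algorithms, with constants independent of the tree.*

1. *Multi-level aggregation with linear delays has an $O(1)$-competitive algorithm on every tree.*
2. *Every tree of setup times has an $O(1)$-speed $O(1)$-competitive algorithm at every capacity.*

The proof of Theorem 5.1 uses many types. To bound the speed in terms of $N$, we give a direct construction.

THEOREM 5.2. *Let $s\ge1$ and $L=\lceil16s\rceil$. For every $N$ there is a function $C$ on $N$ types for which every randomized $s$-speed algorithm has competitive ratio at least $N^{1/L}/(64L^2)$, even with zero production times. A constant ratio for all $C$ therefore requires speed $\Omega(\log N/\log\log N)$.*

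*Proof.* Let $b\ge2$ be even. Put $\ell_h=(2b)^{h-1}$ and $T=\ell_{L+1}$, and number the periods from 0.

For $h=1,\dots,L$, partition $[0,T)$ into consecutive *$h$-nodes* of length $2\ell_h$. Also partition it into consecutive *$h$-blocks* of length $\ell_{h+1}$. Let $v_h(u)$ be the $h$-node containing $u$. Say that $u$ is *left* or *right* at $h$ according to the half of $v_h(u)$ in which it lies. For $x\in[L]^L$, let $x|_{u,h}$ be the restriction of $x$ to the indices above $h$ at which $u$ is right.

*The setup function.* The types are the tuples $(u,h,x|_{u,h},y)$ in which $u$ is left at $h$ and $y\in[L]$. A *template* is a pair $(u,x)$ with $u\in[0,T)$ and $x\in[L]^L$. For each $h$, it covers

* the type $(u,h,x|_{u,h},x_h)$, if $u$ is left at $h$;
* the types $(u-\ell_h,h,x|_{u,h},y)$ for all $y\ne x_h$, if $u$ is right at $h$.

Let $C(S)$ be the least number of templates that cover $S$. This function is monotone and subadditive. There are at most $TL\cdot L^L\le(4bL)^L$ types.

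*The demands.* Give each node $v$ an independent uniform label $a(v)\in[L]$, and put $a(u)=(a(v_h(u)))_{h=1}^L$. In period $u$, for each $h$ at which $u$ is left and each $y\in[L]$, a demand of type $(u,h,a(u)|_{u,h},y)$ and weight $1/\ell_h$ arrives. It is *critical* if $y=a(v_h(u))$. The label of a node has no effect on the input before the right half of that node begins.

Offline, in period $u$ serve the demands covered by the template $(u,a(u))$. Critical demands are then served on arrival, and the others $\ell_h$ periods later. There are $L^2T/2$ demands, each contributing at most 2, so $\mathrm{OPT}\le L^2T$.

*The online cost.* Call a critical demand with index $h$ *early* if it is served within the $h$-block in which it arrives. Whenever an order is completed, fix a minimum cover of it. The orders completed before $T$ use at most $sT$ templates.

Consider a template $(u,x)$ of an order completed in period $t$, and the early demands of that order which it covers. There is at most one for each index. Suppose that there is at least one, and let $h_0$ be the lowest of their indices. Then $t$ and $u$ lie in the same $h_0$-block. Let $h>h_0$.

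* If $u$ is right at $h$, then covering the demand with index $h_0$ forces $x_h=a(v_h(u))$. So the template covers no critical demand with index $h$.
* If $u$ is left at $h$, then $t$ also lies in the left half of $v_h(u)$. Covering a critical demand with index $h$ requires $x_h=a(v_h(u))$.

The template thus accounts for at most one early demand, plus one for each $h$ such that $t$ is in the left half of $v_h(u)$ and $x_h=a(v_h(u))$. Condition on the input through period $t$ and on the algorithm's coins. Each such equality then has probability $1/L$. So a template accounts for at most 2 early demands in expectation. The expected number of early demands is at most $2sT\le LT/8$.

Exactly $LT/4$ critical demands arrive in the first half of their block. Each of these that is not early waits at least $\ell_{h+1}/2=b\ell_h$ periods, and so contributes at least $b$. The expected online cost is at least $bLT/8$. For some labeling, the ratio is therefore at least $b/(8L)$.

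If $N^{1/L}<8L$, the claimed bound is below 1 and is trivial. Otherwise take the largest even $b\le N^{1/L}/(4L)$, and pad with unused types. Then $b\ge N^{1/L}/(8L)$, which gives the bound. Finally, a constant ratio forces $N^{1/L}=O(L^2)$, and hence $L=\Omega(\log N/\log\log N)$. ∎
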